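# The Price of Withdrawing Agents in On-Line Learning with Local Decision Rules

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the gossip scheme of Bianchi, Clémençon, Morral and Jakubowicz, $N$ agents learn an $\ell^1$-penalized weighted vote of their local rules, and agents that look useless leave for good. We study the permanent loss of penalized quadratic risk that such withdrawals cause. Let each agent have $K$ bounded rules, and fix a penalty $\lambda\in(0,1/100]$. Suppose that a fraction $\rho$ of the agents must leave before any agent has been consulted more than $n\ge\log(NK)$ times. With $\psi=\sqrt{\log(NK)/n}$, we prove upper and lower bounds of order**
$$\min\{\rho\sqrt\psi,\ \psi\}+\frac{\rho}{(1-\rho)N}$$
**on the minimax loss. The upper bound needs no further condition, and one algorithm meets all deadlines of a given price simultaneously. The lower bound holds for large $N$ against every adaptive procedure: for all $n$ if $K\ge N^5$, and for $n\le N^{1/3}$ whatever $K$. In these ranges, withdrawing a fraction $\sqrt\psi$ already costs the full statistical rate $\psi$. For fixed experts, large $N$ and small accuracy $\varepsilon\ge N^{-1/7}$, procedures that consult their active agents at comparable rates need order $N\log N/\varepsilon^2$ consultations, with or without withdrawals. Unequal rates reduce this to $O(N/\varepsilon^2)$.**

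***Keywords*—on-line learning; distributed selection; aggregation; screening; minimax lower bounds**

## I. Introduction

When a classifier is spread over a large network, every participating agent consumes bandwidth during training and prediction. It is tempting to dismiss unpromising agents early and to give their bandwidth to the others. Bianchi, Clémençon, Morral and Jakubowicz [1, Section V] propose such a variant of their on-line learning gossip algorithm (OLGA). The weights of the agents are nonnegative and $\ell^1$-penalized, and an agent leaves definitively once its weight has been zero a prescribed number of times. The convergence theorems of [1] do not cover this variant.

We ask how well any withdrawal rule can do. An estimation error fades as data accumulate, but a wrong withdrawal is never repaired. We therefore judge a rule by the best objective value that the survivors could reach with unlimited data. Under the conditions of Section IV, we determine this loss up to constant factors, as a function of how many agents leave and when.

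The answer shows a cut-off. Write $d=\log(NK)$ and tolerate a loss of order $\varepsilon$ in a large network. After $n$ consultations per agent, the fraction that can have left is of order $\varepsilon(n/d)^{1/4}$. It reaches only order $\sqrt\varepsilon$ as $n$ approaches order $d/\varepsilon^2$. Within a further constant factor in $n$, all but $O(1/\varepsilon)$ agents can leave.

The closest earlier work concerns variable screening. Safe rules [2] discard variables that vanish in the solution of an empirical problem. Liang and Poon [3] extend them to on-line regression, and point out that their rule need not be safe for the expected objective. Sure screening [4] retains the true support under conditions on the design and the signal, and [5] gives lower bounds for support retention with synthetic labels. We make no assumption on correlations, and we measure risk rather than support recovery.

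For the choice of a single best arm, median elimination [6] discards half of the arms after a number of samples per arm that does not depend on $N$. See [7] for irreversible shortlists across several bandit problems. Our lower bound shows that weighted votes admit no analogue of median elimination.

For fixed experts, the rate $\psi$ of convex aggregation [8], [9] and Maurey's sampling argument [10] bound the loss by $O(\psi+1/m)$ when $m$ agents survive. This bound does not vanish with $\rho$. Moreover, lower bounds for estimation do not apply to withdrawal, because a set of $N/2$ survivors may contain a good classifier without revealing it. To our knowledge, neither the dependence on $\rho$ nor the optimal schedule was known.

Section II sets up the problem and Section III presents the algorithm. Section IV states the matching bounds. Section V treats fixed experts and draws the consequences for OLGA. Section VI concludes, and all proofs are in the Appendix.

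## II. Background

We write $[m]=\{1,\dots,m\}$ and $|\alpha|=\sum_v\alpha_v$ for a nonnegative vector $\alpha$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the $L^2$ norm for functions of $X$. Logarithms are natural.

### A. Objective

Let $(X,Y)$ be a random pair with $Y\in\{-1,+1\}$, and let $\mathcal V$ be a set of $N\ge3$ agents. Agent $v$ owns $K$ rules $h_v(\cdot,\beta_v)$, $\beta_v\in[K]$, with values in $[-1,1]$. The rules and the law of $(X,Y)$ form an *instance*. For $\theta=(\alpha,\beta)\in\mathbb R_+^{\mathcal V}\times[K]^{\mathcal V}$, set
$$H_\theta(x)=\sum_v\alpha_vh_v(x,\beta_v),\qquad F(\theta)=\tfrac12\mathbb E\,(Y-H_\theta(X))^2+\lambda|\alpha| .$$
This is problem (8) of [1], with finite local classes. The case $K=1$ is that of *fixed experts*.

Throughout, $\lambda\in(0,1/100]$ is fixed, $B=1/(2\lambda)$, and $C$ denotes constants depending on $\lambda$ only. For $S\subset\mathcal V$, let $F_S$ be the minimum of $F$ when $\alpha$ is supported in $S$. Since $F=1/2$ at $\alpha=0$, every minimizer satisfies $|\alpha|\le B$. The *permanent loss* of retaining $S$ is
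$$\mathcal L(S)=F_S-F_{\mathcal V}.$$

### B. Queries and Withdrawals

An unlimited supply of independent copies $(X_i,Y_i)$ is available. A *query* submits one example to one active agent $v$, and reveals $Y_i$ and the $K$ values $h_v(X_i,\cdot)$. Inputs are accessible only through queries. A *procedure* chooses its queries adaptively, possibly at random, and may withdraw agents at any time. Withdrawn agents never return. The set of agents that are never withdrawn is $S_\infty$.

The *load* is the largest number of queries received so far by one agent. Let $W_n$ be the set of agents withdrawn while the load is at most $n$. A procedure *meets the deadline* $(n,D)$ if $\mathbb P\{|W_n|\ge D\}\ge1/2$ on every instance. The price of this deadline is
$$\Delta(n,D)=\inf_{\text{procedures meeting }(n,D)}\ \ \sup_{\text{instances}}\ \mathbb E\,\mathcal L(S_\infty).$$

**Remark 1.** (ON THE QUERY MODEL.) *This is a model of limited attribute observation or limited advice [11]–[13]. It contains the Bernoulli gossip of [1]. It also allows a coordinator with unlimited memory and computing power, who may use as many as $nN$ different examples before the deadline.*

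For integers $n\ge d$ and $0\le D\le N-1$, where $d=\log(NK)$, we set
$$\psi_n=\sqrt{d/n},\qquad\rho=D/N,\qquad \Phi(n,D)=\min\{\rho\sqrt{\psi_n},\ \psi_n\}+\frac{\rho}{N-D}.$$

## III. The Staged Withdrawal Algorithm

The algorithm protects the agents that matter to the current estimate, and withdraws others at random. The reasoning behind it is as follows. Losing an agent of optimal weight $a$ costs $O(a^2)$. It also costs at most about $\psi_n$, because the current estimate remains available. Random withdrawal should therefore cost about
$$\rho\sum_v\min\{\alpha_v^2,\psi_n\}\le\rho B\sqrt{\psi_n}.$$

The algorithm takes a tolerance $\varepsilon>0$. If $\varepsilon>1/64$, it withdraws everyone at once. Otherwise it uses the following quantities:

- $Q$ is the largest integer in $[0,N-1]$ such that $Q\le\varepsilon N(N-Q)$;
- $J$ is the least integer such that $3\cdot2^J\ge\varepsilon^{-1/2}$;
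- $n_{-1}=0$ and $n_l=16^l\lceil d\rceil$ for $l\ge0$;
- $D_l=\min\{\lfloor3\varepsilon2^lN\rfloor,\ Q-\sum_{i<l}D_i\}$ for $0\le l<J$, and $D_J=Q-\sum_{i<J}D_i$.

---
**Algorithm 1** Staged withdrawal

**Initialize:** $S_{-1}=\mathcal V$.

**Update:** For $l=0,\dots,J$ **do**

1. **Estimation.** Submit $n_l-n_{l-1}$ fresh examples to every agent of $S_{l-1}$. Let $\hat\theta_l=(\hat\alpha,\hat\beta)$ minimize the empirical version of $F$ on these examples, subject to $|\alpha|\le B$ and $\operatorname{supp}\alpha\subset S_{l-1}$.
2. **Thinning** (if $l<J$ or $Q\le N/4$). Withdraw a uniformly random subset of size $D_l$ of $P_l=\{v\in S_{l-1}:\hat\alpha_v\le4B/N\}$.
3. **Sampling** (if $l=J$ and $Q>N/4$). Draw $N-Q$ agents independently from $\hat\alpha/|\hat\alpha|$, and withdraw all those not drawn. If $\hat\alpha=0$, withdraw everyone.
4. Let $S_l$ be the set of active agents.
---

**Remark 2.** (ON COMPUTATION.) *The estimation step needs only running sums of products, so it reads each example once. It is centralized, however, and we do not claim that it is efficient when $K>1$.*

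## IV. Performance Analysis

The first result shows that a whole schedule of deadlines costs no more, up to a constant, than the largest value of $\Phi$ along it.

**Theorem 1.** (UPPER BOUND) *On every instance, Algorithm 1 satisfies $\mathbb E\,\mathcal L(S_\infty)\le C\varepsilon$. With probability one, $|W_n|\ge D$ simultaneously for all $n\ge d$ and $D\le N-1$ such that $\Phi(n,D)\le\varepsilon$.*

The converse needs either rich local classes or a large network.

**Assumption 1.** *At least one of the following holds: (a) $K\ge N^5$; (b) $n\le N^{1/3}$.*

**Theorem 2.** (MINIMAX PRICE) *There are absolute constants $c_0\in(0,1]$ and $N_0$ such that, for $N\ge N_0$, $n\ge d$ and $1\le D\le N-1$, under Assumption 1,*
$$c_0\,\Phi(n,D)\le\Delta(n,D)\le C\,\Phi(n,D).$$

The term $\rho/(N-D)$ is an approximation error, which is present even if the law is known. The term $\min\{\rho\sqrt{\psi_n},\psi_n\}$ is statistical. The instances that force it have a minimizer supported on $O(1/\psi_n)$ agents, so an oracle could withdraw all the others at no cost.

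The next statement holds for every $K$.

**Corollary 1.** (CUT-OFF) *Let $N$ be large enough, $N^{-1/7}\le\varepsilon\le1/4$ and $n_\varepsilon=d/\varepsilon^2$.*

*(i) Algorithm 1 with tolerance $2\varepsilon$ has expected loss at most $C\varepsilon$. It withdraws at least $\lfloor\varepsilon N(n/d)^{1/4}\rfloor$ agents by each load $n\in[d,n_\varepsilon]$, and retains at most $\lceil1/\varepsilon\rceil$ agents by load $\lceil n_\varepsilon\rceil$.*

*(ii) Suppose that a procedure has expected loss at most $\varepsilon$ on every instance, and meets a deadline $(n,D)$ with $d\le n<c_0^2n_\varepsilon$ and $D\le N-1$. Then*
$$D/N\le c_0^{-1}\varepsilon(n/d)^{1/4}\le\sqrt{\varepsilon/c_0}.$$

## V. Selection among Fixed Experts

With rich local classes, the hard instance is simple. One agent must commit to a rule, each of its rules needs a different committee of helpers, and the best rule is hard to identify. This uses the familiar difficulty of learning a nonconvex class with the quadratic cost [14].

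For $K=1$ the problem is convex, and a learner can hedge by averaging candidates. Our instance then has two kinds of agents. A hidden set of about $1/\psi_n$ *scouts* carries a signal too faint to locate. These scouts also produce noise, which can be cancelled only with the help of about $1/\sqrt{\psi_n}$ specific *keys*. Losing one such key costs a constant fraction of the value of the whole signal. The required keys are pairwise independent, so no set of agents is safe to withdraw.

This instance limits the communication that withdrawal can save. A *learner* is a procedure that stops and outputs weights $\hat\alpha\ge0$ supported on its active agents. It is *$\varepsilon$-accurate* if $\mathbb EF(\hat\alpha)-F_{\mathcal V}\le\varepsilon$ on every instance. It is *balanced* if, on every instance and with probability at least $3/4$, the load after each query is at most $12(\ell+\log N)$. Here $\ell$ is the smallest number of queries received by a currently active agent.

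**Theorem 3.** (NUMBER OF QUERIES) *Let $K=1$. There are $c_1,\varepsilon_0>0$, depending only on $\lambda$, such that the following holds for $N$ large enough and $N^{-1/7}\le\varepsilon\le\varepsilon_0$.*

*(i) Every balanced $\varepsilon$-accurate learner makes at least $c_1N\log N/\varepsilon^2$ queries in expectation on some instance.*

*(ii) There is a balanced $\varepsilon$-accurate learner that withdraws nobody and makes at most $CN\log N/\varepsilon^2$ queries.*

*(iii) There is an $\varepsilon$-accurate learner that makes at most $CN/\varepsilon^2$ queries.*

*(iv) A learner is balanced if it works in rounds as follows. In round $t$, every active agent submits a fresh example to itself and, independently with probability $p_t$, to each other active agent. Withdrawals and the choice of $p_t$ take place between rounds.*

Parts (i) and (iv) apply to the selection variant of OLGA, whatever its step sizes and its criterion for leaving. In the worst case, no such criterion saves more than a constant factor over never withdrawing. Part (ii) is standard, and Hazan and Koren [12] reach the same order with few queries per example. Part (iii) is a direct application of the bandit strategy of Audibert and Bubeck [15].

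## VI. Conclusion

Under Assumption 1, we have determined the price of withdrawing any number of agents from a large network, and a single schedule attains it. For fixed experts, rarely consulting an unpromising agent is better than dismissing it: the worst-case number of queries drops by a factor of order at least $\log N$ compared with balanced learners.

We have not determined the price when $K<N^5$ and $n>N^{1/3}$, nor the sharp dependence on $\lambda$. Our bounds concern the penalized quadratic objective of [1], not the probability of misclassification.

## Appendix - Technical Details

### Proof of Theorem 1

If $\varepsilon>1/64$, the loss is at most $1/2\le32\varepsilon$. Assume from now on that $\varepsilon\le1/64$.

*Deadlines.* Suppose that $\Phi(n,D)\le\varepsilon$. Then $D\le Q$. Let $l\ge0$ be the largest integer with $n_l\le n$. Since $n<2\cdot16^{l+1}d$, we have $\psi_n^{-1/2}\le3\cdot2^l$.

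If $l\ge J$, at least $Q$ agents have left. If $l<J$, then $\psi_n>\varepsilon$, and therefore $\rho\sqrt{\psi_n}\le\varepsilon$. Hence $D\le\min\{\lfloor3\varepsilon2^lN\rfloor,Q\}$, and at least this many agents have left by the end of stage $l$.

*Thinning probabilities.* We have $\sum_{l<J}D_l\le2\sqrt\varepsilon N\le N/4$. Thinning thus removes at most $N/4$ agents in all. At most $N/4$ agents have $\hat\alpha_v>4B/N$, so $|P_l|\ge N/2$. The probabilities $\pi_l=D_l/|P_l|$ therefore satisfy
$$\pi_l\le\frac{2D_l}N,\qquad\sum_{\text{thinning stages}}\pi_l\le\frac12,\qquad\pi_l\le6\varepsilon2^l\quad(l<J).\tag{1}$$

*Tools.* For fixed $\beta$, the function $F$ is a convex quadratic in $\alpha$. Let $\alpha^\circ$ minimize it among nonnegative vectors supported in $S$, and let $g$ be its gradient there. Then $g\ge0$ on $S$ and $g=0$ on $\operatorname{supp}\alpha^\circ$, and
$$F(\alpha)-F(\alpha^\circ)=\tfrac12\|H_\alpha-H_{\alpha^\circ}\|^2+\langle g,\alpha\rangle .\tag{2}$$

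**Lemma 1.** *Fix $\beta$ and $\alpha\ge0$.*

*(a) Let $W$ be a uniform subset of $P$ of size $\pi|P|$, with $\pi\le1/2$, and let $P'\subset P$. Put $\alpha'_v=\alpha_v\mathbb I\{v\notin W\}/(1-\pi)$ on $P'$, and $\alpha'_v=\alpha_v$ elsewhere. Then $\mathbb E\alpha'=\alpha$ and $\mathbb E\|H_{\alpha'}-H_\alpha\|^2\le4\pi\sum_{v\in P'}\alpha_v^2$.*

*(b) (Maurey [10].) Let $\alpha'$ give weight $|\alpha|/m$ to each of $m$ independent draws from $\alpha/|\alpha|$. Then $\mathbb EF(\alpha')\le F(\alpha)+|\alpha|^2/(2m)$.*

*Proof.* (a) We may assume $\pi>0$, so that $|P|\ge2$. The covariance matrix of the indicators $\mathbb I\{v\in W\}$ has largest eigenvalue $\pi(1-\pi)|P|/(|P|-1)\le2\pi(1-\pi)$. Divide by $(1-\pi)^2$ and use $|h_v|\le1$.

(b) Since $\mathbb E\alpha'=\alpha$, we have $\mathbb EF(\alpha')-F(\alpha)=\frac12\mathbb E\|H_{\alpha'}-H_\alpha\|^2$. By independence, this is at most $|\alpha|^2/(2m)$. ∎

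Let $e_l=F(\hat\theta_l)-F_{S_{l-1}}\ge0$. Uniformly over $|\alpha|\le B$ and $\beta$, the empirical objective differs from $F$ by at most $B+B^2/2$ times the largest deviation among $(NK)^2+NK$ empirical means of $[-1,1]$-valued variables. Stage $l$ uses at least $16^ld/2$ fresh examples. Hoeffding's maximal inequality gives
$$\mathbb E[e_l\mid\text{stages before }l]\le C4^{-l}.\tag{3}$$

*Cost of one stage.* At a thinning stage, apply Lemma 1(a) to $\hat\alpha$, with $P'=P=P_l$ and $\beta=\hat\beta$. The resulting $\alpha'$ is supported in $S_l$ and satisfies $\alpha'\le2\hat\alpha$. Put $t_l=\|H_{\alpha'}-H_{\hat\alpha}\|^2$. By (2) with $S=S_{l-1}$,
$$F(\alpha')-F(\alpha^\circ)\le t_l+2\big(F(\hat\alpha)-F(\alpha^\circ)\big).$$
Since $F(\alpha^\circ)\ge F_{S_{l-1}}$, it follows that
$$\mathcal L(S_l)-\mathcal L(S_{l-1})\le2e_l+t_l .\tag{4}$$
Moreover, $\sum_{v\in P_l}\hat\alpha_v^2\le4B^2/N$. By (1),
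$$\sum_l\mathbb Et_l\le32B^2Q/N^2\le32B^2\varepsilon .\tag{5}$$
If stage $J$ is a sampling stage, then $N-Q\ge1/(4\varepsilon)$. By Lemma 1(b), its expected cost is at most $\mathbb Ee_J+2B^2\varepsilon$. As $4^{-J}\le9\varepsilon$, stage $J$ has expected cost at most $C\varepsilon$ in both cases.

*Summing over stages.* Fix a global minimizer $(\alpha^\star,\beta^\star)$. For $l<J$, let $E_l$ be the event that stage $l$ withdraws an agent with $\alpha^\star_v>2^{-l}$. Let $T$ be the first $l$ at which $E_l$ occurs, or $T=J$ if none occurs. By (4) and (5),
$$\mathbb E\mathcal L(S_J)\le\mathbb E\mathcal L(S_{T-1})+2\sum_{i\le l<J}\mathbb E[\mathbb I\{E_i\}e_l]+C\varepsilon .\tag{6}$$

Let $m_i=\#\{v:\alpha_v^\star>2^{-i}\}$. Given everything up to and including the estimation step of stage $i$, the event $E_i$ has probability at most $6\varepsilon2^im_i$. With (3), this gives $\mathbb E[\mathbb I\{E_i\}e_l]\le C\varepsilon2^im_i4^{-l}$, both for $l=i$ and for $l>i$. The double sum in (6) is therefore at most
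$$C\varepsilon\sum_i2^{-i}m_i=C\varepsilon\sum_v\ \sum_{i:\,2^{-i}<\alpha_v^\star}2^{-i}\le2CB\varepsilon .$$

It remains to bound $\mathbb E\mathcal L(S_{T-1})$. Fix $\beta=\beta^\star$ and put $\alpha^{(-1)}=\alpha^\star$. For $0\le l<J$, obtain $\alpha^{(l)}$ from $\alpha^{(l-1)}$ by Lemma 1(a), using the set withdrawn at stage $l$ and $P'=\{v\in P_l:\alpha_v^\star\le2^{-l}\}$. This sequence is a martingale, and $\alpha^{(l)}\le2\alpha^\star$ by (1).

For $l<T$, the vector $\alpha^{(l)}$ is supported in $S_l\cap\operatorname{supp}\alpha^\star$. Hence (2) gives
$$\mathcal L(S_{T-1})\le\tfrac12\max_{l<J}\|H_{\alpha^{(l)}}-H_{\alpha^\star}\|^2 .$$
By Doob's inequality, orthogonality of the increments and Lemma 1(a), the expectation of the right side is at most
$$C\varepsilon\sum_{l<J}2^l\sum_{v:\,\alpha_v^\star\le2^{-l}}(\alpha_v^\star)^2\le2C\varepsilon\sum_v\alpha_v^\star\le2CB\varepsilon .$$
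With (6), this proves the theorem. ∎

### Proof of Theorem 2

The upper bound is Theorem 1 with $\varepsilon=\Phi(n,D)$. For the lower bound, it suffices to treat the two terms of $\Phi$ separately. Below, $c$ denotes positive absolute constants, $N$ is large, and $\psi=\psi_n\le1$.

**1) A common family of laws.** Consider a finite set of *coins*, a subset $A$ of them and a bias $\mu\in[0,1/2]$. Under the law $\mathbb P_A$, the following variables are independent:

- a uniform sign $Y$;
- an index $R$, equal to $0,1,2$ with probabilities $\frac12,\frac14,\frac14$;
- a finite vector $\xi$ of independent uniform signs;
- a vector $Z$ of independent signs indexed by the coins, with $\mathbb EZ_u=\mu\mathbb I\{u\in A\}$.

The input $X$ is $(0,Y)$, $(1,Y\xi)$ or $(2,YZ)$, according to the value of $R$. We write $[a,g,z]$ for the function of $X$ equal to $aY$, $\langle g,Y\xi\rangle$ and $\langle z,YZ\rangle$ in these three cases. It is a valid rule if $|a|,\|g\|_1,\|z\|_1\le1$. A weighted sum of such rules has the same form, and its quadratic risk is
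$$\tfrac14(1-a)^2+\tfrac18(1+\|g\|^2)+\tfrac18\mathbb E(1-\langle z,Z\rangle)^2 .\tag{7}$$
Bold symbols with distinct names or indices denote distinct standard basis vectors.

**2) The approximation term.** Let all rules of agent $v$ equal $[1,\mathbf e_v,0]$. With $m\ge1$ survivors, equal weights are optimal. By (7),
$$F_S=\frac12-\frac{(1/2-\lambda)^2}{1+1/(2m)} .$$
If $|S|\le N-D$, it follows that $\mathcal L(S)\ge c\big(\frac1{N-D}-\frac1N\big)=c\rho/(N-D)$. Under the deadline, this happens with probability at least $1/2$.

**3) Hiding the useful agents.** The next lemma uses the second moment method of sparse signal detection [16].

**Lemma 2.** *Fix rules of the above form, such that each coin occurs in the rules of at most two agents. Fix $M$ disjoint blocks of coins, each made of $m$ disjoint cells of $L$ coins. Let each $\sigma$ in a finite set $\Sigma$ designate at most six blocks and a set $T_\sigma$ of agents. Given $\sigma$, form $A$ by choosing one coin uniformly and independently in each cell of the designated blocks. Assume that:*

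*(a) $10^6Mm\,e^{2n\mu^2}\le L$;*

*(b) for every $\sigma$ and every corresponding $A$, under $\mathbb P_A$ we have $\mathcal L(S)\ge\gamma$ whenever $T_\sigma\not\subset S$;*

*(c) every set of $D$ agents meets $T_\sigma$ for at least a fraction $\phi$ of the $\sigma\in\Sigma$.*

*Then $\Delta(n,D)\ge\gamma\phi/4$.*

*Proof.* Take a procedure that meets the deadline. Give each coin a tape of independent flips. Assign the next unread flip to an example when a query first needs that coin on that example. This does not change the law of the observations. While the load is at most $n$, at most $2n$ flips are read from each tape. Thus $W_n$ is a function of the first $2n$ flips of all tapes and of randomness whose law does not depend on $A$.

Let $\mathbb P_0$ be the law of these variables when all coins are fair, and let $\mathbb P_\sigma$ be their law given $\sigma$, averaged over $A$. Under $\mathbb P_0$, the likelihood ratio of one biased tape has mean $1$ and second moment $(1+\mu^2)^{2n}\le V:=e^{2n\mu^2}$. For a block $b$, let $\Lambda_b$ be the product, over its cells, of the average of these ratios in the cell. Then $d\mathbb P_\sigma/d\mathbb P_0$ is the product of the $\Lambda_b$ over the designated blocks. Also,
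$$\mathbb E_0\Lambda_b=1,\qquad\operatorname{Var}_0\Lambda_b\le(1+V/L)^m-1\le2mV/L .$$
By Chebyshev's inequality and (a), the event $G=\{\min_b\Lambda_b\ge0.99\}$ has $\mathbb P_0(G)\ge0.9$. On $G$, we have $d\mathbb P_\sigma/d\mathbb P_0\ge0.99^6\ge0.9$ for all $\sigma$.

The deadline gives $\mathbb P_\sigma\{|W_n|<D\}\le1/2$. Therefore
$$\mathbb P_0(G\cap\{|W_n|\ge D\})\ge0.9-5/9>1/3 .$$
By (c),
$$\frac1{|\Sigma|}\sum_\sigma\mathbb P_\sigma\{W_n\cap T_\sigma\ne\emptyset\}\ge0.9\,\phi\,\mathbb P_0(G\cap\{|W_n|\ge D\})\ge\phi/4 .$$
By (b), the expected loss is at least $\gamma\phi/4$ under some $\mathbb P_A$. ∎

In each case of Assumption 1, we apply Lemma 2 with $\gamma\ge c\psi$ and $\phi\ge c\min\{1,\rho/\sqrt\psi\}$. This gives $\Delta(n,D)\ge c\min\{\psi,\rho\sqrt\psi\}$, as required.

**4) Rich local classes: $K\ge N^5$.** Single out one agent, the *pivot*. Put
$$k=\min\{\lceil\psi^{-1/2}\rceil,N-1\},\qquad M=16N^2,\qquad L=\lfloor K/M\rfloor,\qquad\mu=\psi/4 .$$

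*Committees.* There are $k$-subsets $I_1,\dots,I_M$ of the other agents such that every nonempty set $W$ of these agents meets at least a fraction $\frac14\min\{1,k|W|/N\}$ of them. To see this, note that a uniform $k$-subset meets $W$ with probability at least $\frac12\min\{1,k|W|/N\}\ge1/(2N)$. For $M$ independent subsets, Chernoff's bound shows that a given $W$ fails with probability at most $e^{-M/(16N)}=e^{-N}$. There are fewer than $2^N$ sets $W$.

*Rules.* The coins are the pairs $(s,y)\in[M]\times[L]$. For each coin, the pivot has the rule $[1,\mathbf f_s/3,\mathbf e_{s,y}]$. For each $s$, every $v\in I_s$ has the rule
$$\Big[0,\ \tfrac13\Big(-\mathbf f_s+\mathbf b_{s,v}-\tfrac1k\sum_{u\in I_s}\mathbf b_{s,u}\Big),\ 0\Big].$$
Lists shorter than $K$ are completed with the zero rule, which is never useful.

Block $s$ is the single cell $\{s\}\times[L]$. We take $\Sigma=[M]$, where $\sigma$ designates block $\sigma$ and the set $T_\sigma=I_\sigma\cup\{\text{pivot}\}$.

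*Conditions (a) and (c).* We have $e^{2n\mu^2}=(NK)^{1/8}\le K^{3/20}$ and $M^2\le256K^{4/5}$, so (a) holds for large $N$. Condition (c) holds with $\phi=\frac14\min\{1,\rho k\}$. If $k=N-1$, then $\rho k\ge1/2$. In every case, $\phi\ge c\min\{1,\rho/\sqrt\psi\}$.

*Condition (b).* Suppose that the pivot uses rule $(s,y)$ with weight $x$. If it contributes nothing, take $x=0$ and any $(s,y)\notin A$. For $v\in I_s$, let $a_v$ be the weight of $v$ if it uses its rule of index $s$, and $0$ otherwise. Put $a=\sum_va_v$. Rules with other indices use orthogonal coordinates and can only increase $F$. By (7),
$$F\ge G_\nu(x,a)+\frac1{72}\sum_{v\in I_s}(a_v-a/k)^2,\tag{8}$$
where $\nu=\mu\mathbb I\{(s,y)\in A\}$ and
$$G_\nu(x,a)=\frac14+\frac{(1-x)^2}4+\frac{x^2}8+\frac{(x-a)^2}{72}+\lambda(x+a)-\frac{\nu x}4 .$$
Equality holds in (8) when no other rule has positive weight.

The Hessian of $G_\nu$ is a fixed positive definite matrix. The minimizer is
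$$x_\nu=(2-8\lambda+\nu)/3\ge0.64,\qquad a_\nu=x_\nu-36\lambda\ge0.28 .$$
Hence $F_{\mathcal V}=\min G_\mu\le\min G_0-\mu/8$.

If the pivot is absent or does not use the biased coin, the excess is therefore at least $\mu/8$. Otherwise $s=\sigma$. If a member of $I_\sigma$ is then absent, (8) bounds the excess below by
$$c(a-a_\mu)^2+\frac{a^2}{72k^2}\ge\frac{c'}{k^2}.$$
Since $k\le2\psi^{-1/2}$, condition (b) holds with $\gamma=c\psi$.

**5) Fixed experts: $n\le N^{1/3}$.** By Step 4 we may assume $K<N^5$, so that $\log(NK)\le6\log N$. Rules may be repeated, so it suffices to treat $K=1$.

Put $k=\lceil\psi^{-1/2}\rceil$, which is at most $N^{1/12}$ for large $N$. By the prime number theorem, there is a prime $q$ with
$$N/2\le kq^6\le2N/3 .$$
Then $q>k$, and we regard $[k]$ as a subset of $\mathbb F_q$. Let $\mathcal A$ be the set of the $q^2$ affine maps $\mathbb F_q\to\mathbb F_q$. The values of a uniform element of $\mathcal A$ at distinct points are uniform and pairwise independent, as in universal hashing [17].

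*Agents.* The *keys* are the $kq^6$ pairs $(j,x)\in[k]\times\mathbb F_q^6$, and $j$ is called the group of the key. The remaining agents are *scouts*. They number between $kq^6/2$ and $kq^6$.

Split the scouts as evenly as possible into $k$ groups. Split group $j$ as evenly as possible into pools $U(i,j,s)$, with $i\in[6]$ and $s\in\mathcal A$. We call $i$ the type of the scout. Each pool contains $k$ disjoint cells of size $L=\lfloor q^4/(13k)\rfloor$. Fix an injection $\iota$ from scouts to keys that preserves groups.

There is one coin per scout. Block $(i,s)$ consists of the $k^2$ cells in the pools $U(i,j,s)$, $j\in[k]$. There are $M=6q^2$ blocks.

*Rules.* For $0\le i\le6$ and $j\in[k]$, put $\bar{\mathbf p}_{i,j}=\mathbf p_{i,j}-\frac1{7k}\sum_{i',j'}\mathbf p_{i',j'}$. Define auxiliary pairs $\varphi_v$ by
$$\varphi_{(j,x)}=\Big(\bar{\mathbf p}_{0,j}-\sum_{i=1}^6\mathbf f_{i,j,x_i},\ \ 0\Big),$$
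$$\varphi_u=\Big(\bar{\mathbf p}_{i,j}+\mathbf f_{i,j,s(j)}+\mathbf b_{i,j,s}-\frac1k\sum_{j'}\mathbf b_{i,j',s},\ \ \mathbf e_u\Big)\quad\text{for }u\in U(i,j,s).$$
Let $\eta=1/24$. For a key $v=\iota(u)$, put $(g_v,z_v)=(1+\eta)\varphi_v-\eta\varphi_u$. For every other agent, put $(g_v,z_v)=\varphi_v$. This perturbation will make the scout $u$ necessary whenever $\iota(u)$ is.

The rule of agent $v$ is $[1,g_v/10,z_v/10]$. It is valid, since $\|g_v\|_1\le8(1+\eta)+5\eta<10$ and $\|z_v\|_1\le1$. Coin $u$ occurs only in the rules of $u$ and $\iota(u)$.

For $\alpha\ge0$, define effective weights by
$$\omega_{\iota(u)}=(1+\eta)\alpha_{\iota(u)},\qquad\omega_u=\alpha_u-\eta\alpha_{\iota(u)},$$
and $\omega_v=\alpha_v$ for the other keys. Then $\sum_v\omega_v=|\alpha|$ and
$$(g,z):=\sum_v\alpha_v(g_v,z_v)=\sum_v\omega_v\varphi_v .$$
In particular, $z_u=\omega_u$ is the coordinate of $z$ at coin $u$. The *mass* of a set of agents is the sum of their effective weights.

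*Hypotheses.* Let $\Sigma=\mathcal A^6$. The element $\sigma=(s_1,\dots,s_6)$ designates the blocks $(i,s_i)$, so $|A|=6k^2$. Put
$$\kappa_j=\big(j,(s_1(j),\dots,s_6(j))\big).$$
Let $T_\sigma$ consist of the keys $\kappa_1,\dots,\kappa_k$ and their preimages under $\iota$.

*The minimizer.* Put $w=(1-2\lambda)/(7k)$. Let $\omega^\star$ equal $w$ on each $\kappa_j$, $w/k$ on each scout in $A$, and $0$ elsewhere. Inverting the definition of $\omega$ shows that $\omega^\star$ comes from a vector $\alpha^\star\ge0$, which has at most $6k^2+2k$ nonzero entries.

Each pool $U(i,j,s_i)$ has mass $w$, and so does each $\kappa_j$. All the $\mathbf p$, $\mathbf f$ and $\mathbf b$ coordinates therefore cancel:
$$|\alpha^\star|=1-2\lambda,\qquad g^\star=0,\qquad z^\star=(w/k)\mathbf 1_A .$$

Put $y_0=w/(10k)\le1/(70k^2)$. By the intermediate value theorem, we can choose $\mu\in[y_0,2y_0]$ such that
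$$\big(1+(6k^2-1)\mu^2\big)y_0=\mu .$$
This equation says that $\mathbb E[ZZ^T]z^\star/10=\mathbb EZ$. Hence $z^\star/10$ minimizes the last term of (7). Also, $\mathbb E[ZZ^T]\succeq(1-\mu^2)I\succeq I/2$. It follows from (7) that
$$F(\alpha)-F(\alpha^\star)\ge\frac{(|\alpha|-7kw)^2}4+\frac{\|g\|^2}{800}+\frac{\|z-z^\star\|^2}{1600}.\tag{9}$$
In particular, $\alpha^\star$ is a global minimizer.

*Condition (a).* We have $\mu\le\psi/35$, so $e^{2n\mu^2}\le N^{1/600}$. Moreover,
$$\frac L{Mk^2}\ge\frac{cq^2}{k^3}\ge c'N^{1/3}k^{-10/3}\ge c'N^{1/18}.$$
Thus (a) holds for large $N$.

*Condition (b).* Put $\delta=w/200$, and suppose that $F(\alpha)-F(\alpha^\star)\le\delta^2/1600$. We show that $\alpha$ is positive on all of $T_\sigma$. By (9), each of $\big||\alpha|-7kw\big|$, $\|g\|$ and $\|z-z^\star\|$ is at most $\delta$.

The $\mathbf p_{0,j}$ coordinate of $g$ shows that the keys of group $j$ have mass at most $\bar w:=w+2\delta$. Keys have nonnegative effective weights. The negative parts of the effective weights of the scouts in group $j$ sum to at most $\eta\bar w$.

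Let $a_{ij}$ be the mass of $U(i,j,s_i)$. By the Cauchy–Schwarz inequality, the $k^2$ scouts of type $i$ in $A$ have mass at least $kw-k\delta$. Hence
$$\frac1k\sum_ja_{ij}\ge w-\delta-\eta\bar w .$$
The $\mathbf b_{i,j,s_i}$ coordinate of $g$ equals $a_{ij}-\frac1k\sum_{j'}a_{ij'}$. Consequently, $a_{ij}\ge w-2\delta-\eta\bar w$ for every $i$ and $j$.

Now consider the $\mathbf f_{i,j,s_i(j)}$ coordinate of $g$. Scouts contribute at least $a_{ij}-\eta\bar w$ to it. The keys $(j,x)$ with $x_i=s_i(j)$ must therefore have mass at least $w-3\delta-2\eta\bar w$. Sum this over $i\in[6]$. The key $\kappa_j$ is counted six times, and every other key of group $j$ at most five times. Thus
$$\omega_{\kappa_j}\ge6(w-3\delta-2\eta\bar w)-5\bar w=\frac w2-29\delta .$$
This gives $\alpha_{\kappa_j}\ge\omega_{\kappa_j}/(1+\eta)\ge w/3$. If $\kappa_j=\iota(u)$, then $\omega_u\ge\omega_u^\star-\delta\ge-\delta$, and so
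$$\alpha_u=\omega_u+\eta\alpha_{\kappa_j}\ge\frac w{72}-\frac w{200}>0 .$$
Hence (b) holds with $\gamma=\delta^2/1600\ge c\psi$.

*Condition (c).* Given $D$ agents, replace each scout among them by its image under $\iota$. This yields a set $W'$ of at least $D/2$ keys. For uniform $\sigma$, the count $\Xi=\sum_j\mathbb I\{\kappa_j\in W'\}$ is a sum of pairwise independent indicators. Its mean is $|W'|/q^6\ge\rho k/2$. Therefore
$$\mathbb P\{\Xi\ge1\}\ge\frac{(\mathbb E\Xi)^2}{\mathbb E\Xi^2}\ge\frac{\mathbb E\Xi}{1+\mathbb E\Xi}\ge\frac14\min\{1,\rho k\}.$$
When $\Xi\ge1$, the original set meets $T_\sigma$. So (c) holds with $\phi=\frac14\min\{1,\rho/\sqrt\psi\}$, and Lemma 2 completes the proof. ∎

### Proof of Corollary 1

(i) If $n\le n_\varepsilon$ and $\rho\le\varepsilon/\sqrt{\psi_n}$, then $\rho\le\sqrt\varepsilon\le1/2$. Hence $\Phi(n,D)\le\varepsilon+1/N\le2\varepsilon$. If $n\ge n_\varepsilon$ and $N-D=\lceil1/\varepsilon\rceil$, then again $\Phi(n,D)\le2\varepsilon$. Theorem 1 applies in both cases.

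(ii) If $K<N^5$, then $n\le6N^{2/7}\log N\le N^{1/3}$. So Assumption 1 holds for every $K$, and Theorem 2 gives $c_0\min\{\rho\sqrt{\psi_n},\psi_n\}\le\varepsilon$. Since $c_0\psi_n>\varepsilon$, we get $\rho\le\varepsilon/(c_0\sqrt{\psi_n})\le\sqrt{\varepsilon/c_0}$. ∎

### Proof of Theorem 3

(i) Suppose that the expected number of queries is at most $\bar Q$ on every instance. Append the following step to the learner. If $|\hat\alpha|>B$, replace $\hat\alpha$ by $0$, which decreases $F$. Then make $\lceil1/\varepsilon\rceil\le N/2$ draws as in Lemma 1(b), or none if $\hat\alpha=0$, and withdraw every agent not drawn. The resulting procedure has $\mathbb E\mathcal L(S_\infty)\le C\varepsilon$.

Put $n=\lceil12(8\bar Q/N+\log N)\rceil$. With probability at least $1/2$, the balance condition holds and at most $4\bar Q$ queries are made. On this event, if the load ever exceeds $n$, every agent active at that time has received more than $8\bar Q/N$ queries. Fewer than $N/2$ agents are then active. If the load never exceeds $n$, the appended step leaves at most $N/2$ agents. The procedure therefore meets the deadline $(n,\lfloor N/2\rfloor)$.

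If $n\le N^{1/3}$, Theorem 2 gives $c_0\psi_n/3\le C\varepsilon$. If $n>N^{1/3}$, then $n\ge\log N/\varepsilon^2$ directly. In both cases $n\ge\log N/(C\varepsilon^2)$. This proves (i) when $\varepsilon_0$ is small enough.

(ii) Submit $\lceil C\log N/\varepsilon^2\rceil$ examples to all agents in turn, and use the bound that gave (3).

(iii) We use the following result [15]. For $N+1$ arms and horizon $T$, there is a strategy that draws an arm $I_t$ from a distribution $u_t$ determined by the past, observes only $\ell_t(I_t)$, and satisfies
$$\mathbb E\sum_{t\le T}\ell_t(I_t)-\min_v\mathbb E\sum_{t\le T}\ell_t(v)=O(\sqrt{NT}).$$
This holds for all loss vectors in $[0,1]^{N+1}$, even if they depend on past play.

Add a dummy arm $0$ with $h_0=0$, and put $f(u)=F(Bu_1,\dots,Bu_N)$ on the simplex. At step $t$, take a fresh example and draw $I_t$ and $I'_t$ independently from $u_t$. Set $\ell_t(0)=0$ and, for $v\ne0$,
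$$\ell_t(v)=B\Big(h_v(X_t)\big(Bh_{I'_t}(X_t)-Y_t\big)+\lambda\Big).$$
Computing $\ell_t(I_t)$ takes at most two queries. The losses are bounded by $B(B+2)$ in absolute value, so they can be rescaled to $[0,1]$.

Given the past, $\ell_t$ is independent of $I_t$ and has mean $\nabla f(u_t)$. By convexity, the average $\bar u$ of $u_1,\dots,u_T$ satisfies $\mathbb Ef(\bar u)-F_{\mathcal V}\le C\sqrt{N/T}$. Take $T=\lceil C^2N/\varepsilon^2\rceil$.

(iv) Process each round one example at a time, and each example one agent at a time. Let $L_v$ be the number of queries received by $v$, and let $\Lambda_v$ be the sum of the conditional query probabilities of $v$ so far. All active agents accumulate the same amount in a complete round. At every time, therefore, $\Lambda_v\le\Lambda_{v'}+1$ for every agent $v$ and every active agent $v'$.

The processes $\exp(L_v-2\Lambda_v)$ and $\exp(\Lambda_v/2-L_v)$ are nonnegative supermartingales that start at $1$. By the maximal inequality, with probability at least $1-2/N\ge3/4$ none of them ever exceeds $N^2$. On this event,
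$$L_v\le2\Lambda_{v'}+2+2\log N\le4L_{v'}+10\log N+2\le12(L_{v'}+\log N).\qquad∎$$
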